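# THE PRICE OF FORESIGHT: PERSISTENT COVERAGE SCORING AS A DYNAMIC GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MOSAIC benchmark mechanism keeps every admitted response on record and pays each new one the log-determinant coverage it adds. Its diversification guarantee assumes that developers nearly maximize their next payment. We ask what the record elicits from developers who maximize their *total* payment. On fixed finite menus spanning $d$ dimensions, myopic developers accrue coverage $(d-o(1))\log T$ in $T$ rounds, which is optimal. With $N$ farsighted developers, every Nash equilibrium accrues at least
$$\big(\max\{2d/N,\ \sqrt d\}-o(1)\big)\log T,$$
and both terms are tight. The long-run price of anarchy is exactly $N/2$ in the number of developers, so foresight is harmless with two and can lose more than half the optimum with five. In the dimension it is at most $\sqrt d$, and projective planes come within $3/2$ of that value. In the worst equilibria the whole population submits one mode in all but a vanishing fraction of the rounds. No developer can gain more than a constant in any subgame of these equilibria. The loss comes from sharing the record: computing a fraction $\theta$ of each payment against the developer's own history guarantees asymptotically a fraction $\theta$ of the optimum.

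## 1 INTRODUCTION

A benchmark that pays for novelty has to remember what it has seen. MOSAIC (Anonymous, 2026) does so with a *persistent reference*. Developers submit in turn, each response is paid the volume it adds to the record, and the response then stays there. A direction of the feature map, a *mode*, pays less every time anybody submits it. If each submission earns a fixed fraction of the best payment then available, the population keeps moving to modes it has not covered.

That condition describes developers who look one move ahead. A developer who will submit again has a second concern. A mode that only it can produce will pay the same next round, whereas a mode that rivals can produce may be used up by then. It therefore has a reason to submit what others have and postpone what they lack. It must also consider what rivals will do to its modes after seeing its move. How much coverage does a persistent record guarantee once developers take this into account?

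Consider five developers and eleven orthogonal modes. One mode is common to all, and each of the ten pairs of developers shares another. Myopic developers accrue about $11\log T$. Now suppose that everyone submits the common mode until roughly $T^{2/5}$ rounds remain, and diversifies only then. This accrues about $5\log T$, or $\log T$ each. If a developer leaves early, the other four flood its five modes. It receives a fifth of the coverage on each, which is again $\log T$. With the right constant in the deadline, waiting is an equilibrium.

The loss cannot be arbitrary, because flooding takes capability. A developer able to flood a rival's mode can also earn on that mode. We turn this observation into two trace inequalities that hold for any feature geometry and any validity weights. One gives $2d/N$ and the other gives $\sqrt d$.

**Contributions.**

1. **Formulation.** We treat the persistent reference as a dynamic game. What a developer can secure in it is, to leading order, the value of a static contest over leverage scores (Theorem 1).
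2. **Guarantee.** Every equilibrium accrues at least $(\max\{2d/N,\sqrt d\}-o(1))\log T$, and at least $1/N$ of the optimum at every horizon (Theorem 2).
3. **Collapse.** Block designs give equilibria that match both terms, with orthogonal unit features and at every value of the score's parameter $\alpha$ (Theorem 3).
4. **Remedy.** Mixing in each developer's own reference gives a guarantee independent of $N$ and $d$ (Theorem 4).

## 2 THE PERSISTENT GAME: WHAT A DEVELOPER COLLECTS OVER TIME

### 2.1 From Score to Game

We use the protocol of Anonymous (2026, Section 4) with fixed menus. A mode with unit feature $\phi$ and validity weight $w$ is represented by $x=\sqrt{\alpha w}\,\phi$, where $\alpha>0$. Each of $N\ge2$ developers has a finite nonempty menu $\mathcal A_i$ of such vectors, and together the menus span $\mathbb R^d$. The coverage of a multiset $S$ is
$$V(S)=\log\det L_S,\qquad L_S=\mathbf I+\sum_{x\in S}xx^\top .$$
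In each of $T$ rounds, developers $1,\dots,N$ move in order and observe all earlier moves. The record starts empty. A developer who submits $x$ to the record $S$ is paid
$$V(S+x)-V(S)=\log\big(1+x^\top L_S^{-1}x\big).$$
This payment is nonnegative and nonincreasing in $S$, so $V$ is monotone and submodular.

Developer $i$ maximizes the expectation of $U_i$, the sum of its $T$ payments. The payments telescope, so $\sum_iU_i$ equals the final coverage $V_T$. We write $\mathrm{OPT}_T$ for the largest $V_T$ over all plays. Strategies may be randomized and may depend on the whole history. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with the menus fixed.

**Definition 1 (Long-run price of anarchy).** *The long-run price of anarchy of a family of menus is*
$$\limsup_{T\to\infty}\ \frac{\mathrm{OPT}_T}{\inf\mathbb E V_T},$$
*where the infimum is over the Nash equilibria of the $T$-round game.*

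### 2.2 The Myopic Benchmark

A path is *$\gamma$-rational* if every submission earns at least $\gamma$ times the best payment available to the mover. Anonymous (2026, Corollary 5) bound coverage by $d\log T+O(1)$ and attain that rate with myopic play on a shared orthogonal menu. The leading term is attained on all menus, so any loss in it is due to foresight.

**Proposition 1 (Myopic play is asymptotically optimal).** *We have $\mathrm{OPT}_T=d\log T+O(1)$. For fixed $\gamma>0$, every $\gamma$-rational path has $V_T\ge d\log T-O(\log\log T)$ (proof in Section A.1).*

## 3 SECURITY LEVELS AND WHAT THEY GUARANTEE

### 3.1 What One Developer Can Secure: The Leverage Contest

The *security level* $m_i(T)$ is the largest total that developer $i$ can guarantee whatever the others do. Every Nash equilibrium pays it at least this much, so
$$\mathbb E V_T\ge\sum_i m_i(T).\tag{1}$$

To compute security levels, we replace a history by its average. Let
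$$K_i=\operatorname{conv}\{xx^\top:x\in\mathcal A_i\},\qquad K_{-i}=\sum_{j\ne i}K_j .$$
In the *leverage contest*, developer $i$ chooses $M\in K_i$, its rivals choose $B\in K_{-i}$, and $i$ receives its total ridge leverage. We define the payoff and its limiting value by
$$\ell_\eta(M,B)=\operatorname{tr}\big((\eta\mathbf I+M+B)^{-1}M\big),\qquad v_i=\lim_{\eta\downarrow0}\ \max_{M\in K_i}\ \min_{B\in K_{-i}}\ell_\eta(M,B).\tag{2}$$
The limit exists because $\ell_\eta\le d$ and $\ell_\eta$ is nonincreasing in $\eta$.

**Theorem 1 (Security levels are leverage values).** *For every developer, $m_i(T)=(v_i+o(1))\log T$. If $N=2$, or if all menus coincide, then $\sum_iv_i=d$. In these two cases every Nash equilibrium pays developer $i$ an expected $(v_i+o(1))\log T$ and is asymptotically optimal (proof in Section A.4).*

Foresight changes behavior even where it preserves coverage. Suppose developer 1 can produce one of $d\ge2$ orthogonal modes and developer 2 can produce all of them, at unit weight. If developer 2 maximizes its next payment, it never submits the shared mode. However, $v_1=1/2$ and hence $v_2=d-1/2$, while the exclusive modes yield at most $(d-1)\log T+O(1)$. In *every* equilibrium, developer 2 therefore takes asymptotically half of the coverage on the one mode its rival already supplies.

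### 3.2 What the Population Must Accrue

With three or more developers, the security levels can sum to much less than the optimum. The next result says how much less.

**Theorem 2 (Coverage in every equilibrium).** *For any menus, $\sum_iv_i\ge\max\{2d/N,\sqrt d\}$. Consequently every Nash equilibrium satisfies*
$$\mathbb E V_T\ge\big(\max\{2d/N,\ \sqrt d\}-o(1)\big)\log T.\tag{3}$$
*At every horizon it also satisfies $\mathbb E V_T\ge\mathrm{OPT}_T/N$ (proof in Section B).*

Each bound compares the $N$ punishments, one aimed at each developer. For $2d/N$, a punished developer answers with the average of the matrices it would use to punish the others. For $\sqrt d$, it answers myopically, and we find one matrix that dominates all $N$ resulting records. The bound at every horizon uses only monotonicity and submodularity.

## 4 POPULATION COLLAPSE: BOTH TERMS ARE TIGHT

### 4.1 Menus from Block Designs

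Flooding works best when any two developers share only a small part of their menus. Each rival can then concentrate on a few of the target's modes, while the target must spread its submissions over all of them. We say that a developer *holds* the modes in its menu.

**Definition 2 (Layered design).** *A layered design has $\rho$ layers of $N$ modes each, and one common mode $e_0$ held by everyone. All $d=\rho N+1$ modes have orthonormal features and unit weight. For integers $2\le k<N$ and $\lambda\ge1$:*

1. *In each layer, every mode has $k$ holders and every developer holds $k$ modes.*
2. *Any two developers share at most one mode in each layer, and exactly $\lambda$ over all layers.*

Each developer holds $r=\rho k$ layer modes. Counting their other holders gives
$$r(k-1)=\lambda(N-1).\tag{4}$$

**Theorem 3 (Collapse under a persistent reference).** *Fix a layered design and $\alpha>0$. For all large $T$ there is a pure Nash equilibrium in which every developer submits $e_0$ in all but the last $O(T^{k/N})$ rounds, and*
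$$V_T=(r+1)\log T+O(1).$$
*There is also a constant $C$, independent of $T$, such that no developer can gain more than $C$ by changing its strategy in any subgame (proof in Section C).*

The common mode's share of the record tends to one, so the effective number of modes tends to one.

**Corollary 1 (The price of foresight).** *For every $\alpha>0$ and $N\ge2$, the supremum of the long-run price of anarchy over all menus is exactly $N/2$. In dimension $d$ its supremum over all $N$ and all menus is at most $\sqrt d$. It is at least $\sqrt d-3/2$ when $d=q^2+q+2$ for a prime power $q$.*

*Proof.* Theorem 2 and Proposition 1 give the upper bounds and settle $N=2$.

For $N\ge3$, take as layers the edge sets of all Hamiltonian cycles on the developers, each repeated equally often. An edge is held by its two endpoints, and copies of an edge in different layers are different modes. By symmetry this is a layered design with $k=2$. Its ratio $d/(r+1)=(\rho N+1)/(2\rho+1)$ tends to $N/2$ as the number of repetitions grows.

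For the last claim, take one layer whose developers are the points and whose modes are the lines of a projective plane of order $q$. Then $d=q^2+q+2$ and $r+1=q+2\le\sqrt d+3/2$. Hence $d/(r+1)\ge\sqrt d-3/2$. □

### 4.2 Exactly Credible Threats

The threats in Theorem 3 are credible up to a constant, against payoffs that grow without bound. If the dimension may grow with the horizon and $\alpha$ is large, exactly credible threats give nearly the same loss.

**Proposition 2 (Subgame-perfect collapse).** *For all $N\ge2$, $\alpha>0$ and $\varepsilon>0$, there are orthonormal unit-weight menus, a horizon $T$ and a pure subgame-perfect equilibrium with*
$$V_T\le\Big(\frac2{N-1}+\frac1{\log_2(1+\alpha)}+\varepsilon\Big)\mathrm{OPT}_T$$
*(proof in Section C.6).*

Taken over all menus, horizons and $\alpha$, the subgame-perfect price of anarchy therefore lies between $(N-1)/2$ and $N$.

## 5 OWN REFERENCES: A GUARANTEE INDEPENDENT OF THE POPULATION

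Rivals can flood a record only if they can write to it. Let $S_i$ be developer $i$'s own submissions, and fix $\theta\in[0,1]$. The *blended score* pays $\theta$ times the increment against $S_i$ plus $1-\theta$ times the increment against the shared record. Developer $i$ then collects $\theta V(S_i)+(1-\theta)U_i$. The objective remains the pooled coverage $V_T$.

**Theorem 4 (Own references limit collapse).** *Under the blended score, every Nash equilibrium satisfies*
$$\mathbb E V_T\ge\Big(\theta d+(1-\theta)\sum_iv_i-o(1)\Big)\log T$$
*(proof in Section D).*

An even blend guarantees half the optimum asymptotically, and $\theta=1$ guarantees all of it. The cost is that total payments can exceed $V_T$, by a factor of at most $1+\theta(N-1)$.

The adaptation experiments of Anonymous (2026, Section 6.2) select by the current score and detect no difference between own and shared persistent references. With farsighted developers the two can differ by a square root. On projective planes, own references guarantee about $d\log T$, while the shared reference admits about $\sqrt d\log T$.

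## 6 RELATED WORK

Three lines of work are closest. The first bounds the efficiency of marginal-contribution games. Vetta (2002) proves the factor two that MOSAIC inherits within one epoch, and Anonymous (2026) analyze the persistent reference under $\gamma$-rationality. Our results contradict neither, since the game is different from the first and the behavior is different from the second. Flooding appears as an attack in Proposition 7 of Anonymous (2026); we determine what it can enforce in equilibrium. Mirrokni et al. (2012) show that two-step lookahead can be arbitrarily inefficient in basic utility games, where players replace their actions. Huang et al. (2023) study a one-shot game of strategic experimental design with costly samples.

The second concerns threats in dynamic games. Enforcing a path by minimax punishment, and compensating the punishers afterwards, are folk-theorem techniques (Fudenberg & Maskin, 1986; Benoît & Krishna, 1987). Approximate perfection at a finite horizon goes back to Radner (1980), and strategic depletion of a common resource to work such as Levhari & Mirman (1980). In our game the state changes irreversibly and all average payoffs tend to zero, so theorems about average payoffs do not distinguish collapse from the optimum.

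The third concerns proportional contests. For diagonal matrices, (2) is a lottery Blotto contest (Friedman, 1958), whose allocation rule is also that of the trading post (Shapley & Shubik, 1977). Myopic play by a single developer is a regularized form of Wynn's (1970) design algorithm. To our knowledge, the reduction to a matrix contest and the sharp bounds on the sum of its values are new.

## 7 CONCLUSION

A shared persistent record gives myopic developers a reason to diversify, and it gives farsighted developers a means of stopping each other. Of the $d\log T$ coverage available, the worst equilibrium retains asymptotically at least $\max\{2d/N,\sqrt d\}\log T$, and neither term can be improved by a constant factor. Own references remove this loss to leading order.

These are worst-case results and do not predict which equilibrium a population selects. We have not determined whether exactly subgame-perfect equilibria reach $N/2$ on fixed menus. The Nash price of anarchy over all horizons also remains open between $N/2$ and $N$.

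# Appendices

## A SECURITY LEVELS AND THE LEVERAGE CONTEST

We use two classical results.

- A finite game of perfect information has a pure subgame-perfect equilibrium (Kuhn, 1953). Applied to the zero-sum game of $i$ against the rest, this gives pure strategies for the rivals that hold $U_i$ to at most $m_i(T)$ whatever $i$ does.
- A continuous concave–convex function on a product of compact convex sets has equal max–min and min–max (Sion, 1958).

The second result applies to $\ell_\eta$. For $P\succeq0$, the map $X\mapsto\operatorname{tr}(X^{-1}P)$ is convex on positive definite matrices. This gives convexity in $B$. It also gives concavity in $M$, because
$$\ell_\eta(M,B)=d-\operatorname{tr}\big((\eta\mathbf I+M+B)^{-1}(\eta\mathbf I+B)\big).$$

Throughout, $F_i\in K_i$ is the average of $xx^\top$ over $\mathcal A_i$, and $F=\sum_iF_i\succ0$.

### A.1 The Myopic Benchmark

*Proof of Proposition 1.* Let $L$ be the final reference matrix. Its trace is $O(T)$, so $V_T\le d\log T+O(1)$. If everyone cycles through its menu, then $L=TF+O(1)$, which attains this bound.

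On a $\gamma$-rational path, put $y_i=\max_{x\in\mathcal A_i}x^\top L^{-1}x$. Every earlier reference is dominated by $L$, so each of the $T$ payments to $i$ is at least $\gamma\log(1+y_i)$. Their sum is $O(\log T)$, hence $y_i=O(\log T/T)$. Since $\operatorname{tr}(L^{-1}F)\le\sum_iy_i$, every eigenvalue of $L$ is $\Omega(T/\log T)$. □

### A.2 Periodic Schedules Secure the Value

For a nonempty proper coalition $J$, define $v_J$ as in (2), with $M\in\sum_{j\in J}K_j$ and $B\in\sum_{j\notin J}K_j$.

**Lemma 1 (Periodic schedules).** *For every $\varepsilon>0$, the members of $J$ have periodic schedules, each using its entire menu, that guarantee $\sum_{j\in J}U_j\ge(v_J-\varepsilon)\log T-O(1)$.*

*Proof.* Choose $\eta>0$ and $M$ with $\min_B\ell_\eta(M,B)>v_J-\varepsilon$. By continuity we may assume that each member's part of $M$ is a convex combination of its whole menu with positive rational coefficients. There are then schedules with a common period $p$ that insert $pM$ per period.

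After $c$ periods, whatever the others do, the reference is $L^{(c)}=\mathbf I+cp(M+B_c)$ for some $B_c\in\sum_{j\notin J}K_j$. Suppose $x$ is inserted during period $c$, and let $L'$ be the reference just afterwards. The determinant lemma shows that its payment is
$$-\log(1-x^\top L'^{-1}x)\ \ge\ x^\top L'^{-1}x\ \ge\ x^\top(L^{(c)})^{-1}x.$$
The coalition's earnings in period $c$ are therefore at least
$$p\operatorname{tr}\big((L^{(c)})^{-1}M\big)=\frac1c\,\ell_{1/(cp)}(M,B_c).$$
This is at least $(v_J-\varepsilon)/c$ once $cp\ge1/\eta$. Summing over $c\le T/p$ proves the claim. □

### A.3 The Sum of the Values

**Lemma 2 (Exchange of punishments).** *Let $K_1,\dots,K_N$, with $N\ge2$, be any compact convex sets of positive semidefinite $d\times d$ matrices. Suppose there are $F_i\in K_i$ with $F=\sum_iF_i\succ0$. Then the values (2) satisfy $\sum_iv_i\ge2d/N$.*

*Proof. Step 1 (a reply to each punishment).* Fix $\eta,\varepsilon>0$. By the minimax theorem, for each $i$ there is $B_i=\sum_{j\ne i}M_{ji}$, with $M_{ji}\in K_j$, such that $\ell_\eta(M,B_i)\le v_i$ for all $M\in K_i$. For $i\ne j$ put $P_{ij}=M_{ij}+\varepsilon F_i$, and define
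$$R_i=\sum_{j\ne i}P_{ij},\qquad C_i=\sum_{j\ne i}P_{ji},\qquad W=\sum_iR_i=\sum_iC_i.$$
Then $W\succeq(N-1)\varepsilon F\succ0$ and $C_i\succeq B_i$. By convexity, $R_i/((1+\varepsilon)(N-1))$ lies in $K_i$. Using this matrix as the reply to $B_i$ gives
$$(1+\varepsilon)v_i\ge\operatorname{tr}(X_i^{-1}R_i),\qquad X_i=(N-1)\eta\mathbf I+R_i+(N-1)C_i.\tag{5}$$

*Step 2 (a second-moment bound).* Write $\widehat Z=W^{-1/2}ZW^{-1/2}$. The sums $R_i$ and $C_i$ use disjoint sets of the terms $P_{jl}$ that make up $W$. Hence $\widehat R_i+\widehat C_i\preceq\mathbf I$, and
$$\sum_i\operatorname{tr}\big((\widehat R_i+\widehat C_i)\widehat R_i\big)\le\sum_i\operatorname{tr}\widehat R_i=d.$$
Since $\operatorname{tr}\big((\widehat R_i-\widehat C_i)^2\big)\ge0$, we also have
$$4\sum_i\operatorname{tr}(\widehat C_i\widehat R_i)\le\sum_i\operatorname{tr}\big((\widehat R_i+\widehat C_i)^2\big)\le\sum_i\operatorname{tr}(\widehat R_i+\widehat C_i)=2d.$$
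Writing $X_i=(N-1)\eta\mathbf I+(R_i+C_i)+(N-2)C_i$ now yields
$$\sum_i\operatorname{tr}(\widehat X_i\widehat R_i)\le\frac\eta\varepsilon\operatorname{tr}F^{-1}+\frac{Nd}2.\tag{6}$$

*Step 3 (linearizing the inverse).* For $X\succ0$ and real $c$, expanding $(X^{-1/2}-cX^{1/2})^2\succeq0$ gives $X^{-1}\succeq2c\mathbf I-c^2X$. Also $\operatorname{tr}(X_i^{-1}R_i)=\operatorname{tr}(\widehat X_i^{-1}\widehat R_i)$. With $c=2/N$, (5) and (6) give
$$(1+\varepsilon)\sum_iv_i\ge\frac{4d}N-\frac4{N^2}\Big(\frac{Nd}2+\frac\eta\varepsilon\operatorname{tr}F^{-1}\Big).$$
Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. □

### A.4 Security Levels Are Leverage Values

*Proof of Theorem 1.* Lemma 1 gives $m_i(T)\ge(v_i-o(1))\log T$. All developers can use their schedules at once, so Proposition 1 gives $\sum_iv_i\le d$.

Let $J$ be the complement of $\{i\}$. Lemma 2, applied to the two sets $K_i$ and $K_{-i}$, gives $v_i+v_J\ge d$. By Lemma 1, $J$ can secure $(v_J-\varepsilon)\log T-O(1)$ out of a total of at most $d\log T+O(1)$. This holds $i$ to $(v_i+\varepsilon)\log T+O(1)$, which proves the formula for $m_i(T)$. It also shows that $v_1+v_2=d$ when $N=2$.

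Suppose all menus coincide, so that $K_{-i}=(N-1)K_i$. Against $B\in K_{-i}$, put $Y=B/(N-1)+\varepsilon F_i$ and reply with $M=Y/(1+\varepsilon)\in K_i$. Then $M+B\preceq NY$, so
$$(1+\varepsilon)\ell_\eta(M,B)\ge\operatorname{tr}\big((\eta\mathbf I+NY)^{-1}Y\big).$$
Since $Y\succeq\varepsilon F_i\succ0$, the right side tends to $d/N$ as $\eta\downarrow0$, uniformly in $B$. Hence $v_i\ge d/N$ and $\sum_iv_i=d$.

Whenever $\sum_iv_i=d$, the bounds $\mathbb EU_i\ge m_i(T)$ and $\sum_iU_i\le d\log T+O(1)$ determine every equilibrium payoff up to $o(\log T)$. □

## B PROOF OF THE COVERAGE GUARANTEE

Lemma 2 gives the term $2d/N$ in Theorem 2. For the other two bounds, fix $T$ and consider $N$ plays of the game. In *play $i$*, the rivals of $i$ use pure strategies that hold it to at most $m_i(T)$. We are free to choose the moves of $i$ in that play.

### B.1 The Square-Root Bound

In play $i$, let developer $i$ always take the largest available payment. Fix a round $t$, let $L_i$ be the reference in play $i$ after that round, and put
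$$y_i=\max_{x\in\mathcal A_i}x^\top L_i^{-1}x,\qquad\tau=t\sum_iy_i,\qquad H=\mathbf I+t\sum_jy_jL_j.$$
Developer $i$'s payment in round $t$ of play $i$ is at least $\log(1+y_i)$.

Every $x\in\mathcal A_j$ satisfies $xx^\top\preceq y_jL_j$. Each play contains $t$ insertions from each menu, so $L_i\preceq H$ for every $i$. It follows that
$$x^\top H^{-1}x\le x^\top L_j^{-1}x\le y_j\qquad(x\in\mathcal A_j).\tag{7}$$
Summing (7) over the insertions of play $i$ gives $\operatorname{tr}(H^{-1}(L_i-\mathbf I))\le\tau$. Averaging (7) over each menu and summing gives $\operatorname{tr}(H^{-1}F)\le\tau/t$. Hence $\operatorname{tr}H^{-1}\le\kappa\tau/t$, where $\kappa=1/\lambda_{\min}(F)$.

Now write $H=(1+\tau)\mathbf I+t\sum_iy_i(L_i-\mathbf I)$. Then
$$d=\operatorname{tr}(H^{-1}H)\le\frac{\kappa\tau(1+\tau)}t+\tau^2.$$
If $\tau\le\sqrt d$, this gives $\sqrt d(\sqrt d-\tau)\le d-\tau^2\le\kappa\sqrt d(1+\sqrt d)/t$. So in all cases $\tau\ge\sqrt d-\kappa(1+\sqrt d)/t$.

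The round-$t$ payments of the $N$ punished developers therefore total at least
$$\sum_i\log(1+y_i)\ge\log(1+\tau/t)\ge\frac{\sqrt d}t-O(t^{-2}),$$
with a constant independent of $T$. Summing over $t$ gives $\sum_im_i(T)\ge\sqrt d\log T-O(1)$. Theorem 1 then gives $\sum_iv_i\ge\sqrt d$, and (3) follows from (1).

### B.2 The Bound at Every Horizon

Now run the $N$ plays in lockstep beside a fixed optimal play. At developer $j$'s turn in round $t$, there are $N$ candidates: its move in the optimal play, and its prescribed moves in the $N-1$ plays $i\ne j$. In play $j$, let it choose the candidate that pays most there, and call that payment $g_j(t)$. Add all $N$ candidates, with multiplicity, to an initially empty pool.

By induction, the pool always contains the current record of each play as a submultiset, including that of the optimal play. By submodularity, each candidate adds at most $g_j(t)$ to the coverage of the pool. Hence
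$$\mathrm{OPT}_T\le V(\text{pool})\le N\sum_j\sum_tg_j(t)\le N\sum_jm_j(T).$$
With (1), this completes the proof of Theorem 2. □

## C PROOFS OF THE COLLAPSE RESULTS

### C.1 Accounting on Orthogonal Modes

Fix a layered design and $\alpha$. Implied constants in this appendix never depend on $T$ or on the history. The *load* $h_e$ of a mode is its number of earlier insertions. An insertion at load $h$ pays
$$\pi(h)=\log\frac{1+\alpha(h+1)}{1+\alpha h}=\frac1{1+h}+O\big((1+h)^{-2}\big),$$
which is decreasing in $h$. Let $k_e$ be the number of holders of $e$, so $k_e=k$ for layer modes and $k_{e_0}=N$.

**Lemma 3 (Shares).** *Suppose that in every initial segment of a stretch of play, developer $j$ makes at most a fraction $p$ of the insertions on $e$, up to $O(1)$ insertions. Then it earns on $e$ at most $p$ times the coverage added on $e$, plus $O(1)$. The corresponding statement with lower bounds also holds.*

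*Proof.* Let $\pi_1\ge\dots\ge\pi_m$ be the successive payments on $e$, and put $\pi_{m+1}=0$. Let $a_u$ indicate that $j$ made insertion $u$. Summation by parts gives
$$\sum_u(a_u-p)\pi_u=\sum_u(\pi_u-\pi_{u+1})\sum_{u'\le u}(a_{u'}-p).$$
The coefficients $\pi_u-\pi_{u+1}$ are nonnegative and sum to at most $\pi(0)$. □

At a history with $\nu$ rounds not yet completed, define the *fair value* of developer $j$ by
$$\Phi_j=\sum_{e\in\mathcal A_j}\frac{\Lambda_e}{k_e},\qquad\Lambda_e=\log\Big(1+\frac{\alpha\nu}{1+\alpha h_e}\Big).$$
Here $\Lambda_e$ is the coverage that $\nu$ further insertions on $e$ would add. It changes by $O(1)$ if $\nu$ is replaced by any nonnegative number between $\Omega(\nu)-O(1)$ and $O(\nu)$.

### C.2 The Sharing Regime

This regime compensates the developers who carry out a punishment. It divides play into *blocks* of $N$ consecutive moves, which need not align with rounds. Each block has a target mode. The holders of the target submit it, and everyone else submits $e_0$. *Scheduled* blocks take the $\rho N$ layer modes as targets in a fixed cyclic order.

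If a developer departs from this rule by submitting $e$, the current block is abandoned. That move becomes the first move of an *unscheduled* block with target $e$. Once an unscheduled block is completed, play restarts the first scheduled block that has not been completed.

**Lemma 4 (Sharing pays fair values).** *At any history in the sharing regime, suppose that everyone other than $j$ follows the regime from then on. Then $j$ earns at most $\Phi_j+O(1)$ with any strategy, and at least $\Phi_j-O(1)$ by following the regime.*

*Proof.* When $j$ abandons a block, it has not yet moved in that block. Apart from the first and last blocks, each of its moves therefore lies in a completed block.

In a completed block, an insertion by $j$ on a layer mode is accompanied by $k-1$ others on that mode. For $e_0$ there are two cases. In a completed unscheduled block started by $j$, either everyone submits $e_0$ or $j$ does not. Completed scheduled blocks occur in cyclic order, and in a full cycle each developer submits $e_0$ exactly $\rho(N-k)$ times.

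So in every initial segment, $j$ makes at most a fraction $1/k_e$ of the insertions on each $e\in\mathcal A_j$, up to $O(1)$. At most $N\nu$ insertions remain, and Lemma 3 gives the upper bound.

If everyone follows the regime, play is periodic after the current block. In each period all holders of a mode submit it equally often, and at least once. Every mode receives $\Omega(\nu)-O(1)$ insertions, and Lemma 3 gives the lower bound. □

### C.3 Floods

A *window* of developer $i$ consists of the $N-1$ moves between two consecutive moves of $i$. Let $E$ be either $\mathcal A_i$ or $\mathcal A_i\setminus\{e_0\}$. In a *flood on $E$*, each $j\ne i$ cycles through a fixed list. The list contains $r$ copies of each of the $\lambda$ layer modes that $j$ shares with $i$, and $\lambda$ copies of $e_0$ if $e_0\in E$.

Each list has length $\lambda|E|$. A *pass* consists of $\lambda|E|$ consecutive moves of $i$ and the windows following them. By (4), the flooders submit every mode of $E$ exactly $\lambda(N-1)$ times per pass.

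**Lemma 5 (A flood leaves one $N$th).** *Suppose that $m$ consecutive moves of $i$ are each followed by a window of a flood on $E$. Suppose also that initially $1+h_e=\Theta(z)$ for all $e\in E$. Then during these moves $i$ earns on $E$ at most*
$$\frac{|E|}N\log\Big(1+\frac mz\Big)+O(1).$$
*Cycling through $E$ attains this amount up to $O(1)$.*

*Proof.* Fix the sequence of moves and lower all initial loads on $E$ to their minimum $h$. This can only raise the earnings of $i$. The payments are now those of an empty record with parameter $\beta=\alpha/(1+\alpha h)$, where $\beta=\Theta(1/z)$ and $\beta\le\alpha$.

Put $Z=\log(1+\beta Nm/|E|)$. By concavity, all developers together earn at most $|E|Z$ on $E$.

Let $a_e$ count the insertions on $e$ in the first $c$ passes, so that $\sum_{e\in E}a_e\le N\lambda|E|c$. Each insertion on $e$ in pass $c$ pays at least $1/(\beta^{-1}+a_e)$. By Cauchy–Schwarz, the flooders earn in that pass at least
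$$\lambda(N-1)\sum_{e\in E}\frac1{\beta^{-1}+a_e}\ge\frac{\lambda(N-1)|E|}{\beta^{-1}+N\lambda c}.$$
There are $\bar c=\lfloor m/(\lambda|E|)\rfloor$ complete passes. Comparing the sum over passes with the integral from $1$ to $\bar c+1$, the flooders earn at least
$$\frac{(N-1)|E|}N\log\frac{1+\beta N\lambda(\bar c+1)}{1+\beta N\lambda}\ \ge\ \frac{(N-1)|E|}N\big(Z-\log(1+\alpha N\lambda)\big).$$
This leaves $i$ at most $|E|Z/N+O(1)$, and $Z=\log(1+m/z)+O(1)$.

If $i$ cycles through $E$, it makes $\lambda$ of the $\lambda N$ insertions on each mode in each pass. Each mode receives $Nm/|E|+O(1)$ insertions in all. Lemma 3, applied at the original loads, gives the matching lower bound. □

### C.4 The Profile Is a Nash Equilibrium

The incidence graph of each layer is regular and bipartite, so it has a perfect matching. Fix one, and say that each developer *owns* the mode matched to it. Number the layers $0,\dots,\rho-1$.

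Let $c_1,c_2\ge2$ be constants to be chosen, and put $n=\rho\lceil c_1T^{k/N}\rceil$. Take $T$ large enough that $c_2\le n\le T/2$. Implied constants in this subsection do not depend on $c_1$ or $c_2$.

**The path.** Everyone submits $e_0$ in the first $T-n$ rounds. Number the $n$ *final rounds* $s=0,\dots,n-1$. In final round $s$, each developer submits the mode it owns in layer $s\bmod\rho$. Thus
$$V_T=\log\big(1+\alpha N(T-n)\big)+\rho N\log(1+\alpha n/\rho).$$
For fixed $c_1$, this is within a constant of $(r+1)\log T$.

On the path, a developer earns $\frac1N\log t+O(1)$ in the first $t\le T-n$ rounds. From final round $s$ onward it earns
$$\sum_{s'=s}^{n-1}\pi(\lfloor s'/\rho\rfloor)=\rho\log\frac n{1+s}+O(1).\tag{8}$$
Its total is therefore at least
$$\frac{r+1}N\log T+\rho\log c_1-O(1).\tag{9}$$

**Off the path.** Suppose that $i$ is the first to leave the path, in round $t$. Let $s$ be the number of final rounds completed before round $t$.

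- *Early departure, $1+s\le n/c_2$.* Put $u_0=\lfloor(T-t+1)/2\rfloor$ and $u_1=\min\{t,u_0\}$. The others flood $\mathcal A_i\setminus\{e_0\}$ for the next $u_1$ windows, and then flood $\mathcal A_i$ for $u_0-u_1$ windows. Developer $i$ is prescribed to cycle through the set being flooded, and its further departures during the flood are ignored. When the flood ends, or as soon as a flooder departs, the sharing regime starts and lasts to the end.
- *Late departure, $1+s>n/c_2$.* In the window after $i$'s move in final round $s'\ge s$, each other developer submits the mode of layer $s'\bmod\rho$ that it shares with $i$, or $e_0$ if there is none. Developer $i$ is prescribed $e_0$. All further departures are ignored.

**Late departures do not pay.** Consider $i$'s move in final round $s'\ge s$. Each of its layer modes has received an insertion for every earlier final round assigned to that layer. The insertion came from the owner for rounds before $s$, and from another holder in the following window for rounds from $s$ on. So each such mode has load at least $\lfloor s'/\rho\rfloor$. The load of $e_0$ is at least $n$. Developer $i$ therefore earns at most $\pi(\lfloor s'/\rho\rfloor)$, which is its payment in that round on the path.

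**Early departures do not pay.** Suppose the flooders conform. After $u\le u_0$ windows, whatever $i$ has done,
$$1+h_e=\Theta(1+s+u)\quad(e\in\mathcal A_i\setminus\{e_0\}),\qquad1+h_{e_0}=\Theta(t+u).\tag{10}$$
The first estimate holds because layer modes start at load $s/\rho+O(1)$ and are flooded throughout. The second holds because $1+h_{e_0}$ starts at $\Theta(t)$, and $e_0$ is flooded once $u$ exceeds $t$.

In the first stage $i$ submits $e_0$ at most $t$ times, and by (10) these submissions earn $O(1)$. After the flood it has at most $u_0+1$ moves, which by (10) also earn $O(1)$. The second stage is nonempty only if $t<u_0$. In that case $s=0$, and by (10) all loads on $\mathcal A_i$ have the same order during that stage.

Applying Lemma 5 to each stage, $i$ earns from its departure onward at most
$$\frac rN\log\frac{1+s+u_1}{1+s}+\frac{r+1}N\log\frac{u_0}{u_1}+O(1).\tag{11}$$

Suppose first that $t\le T-n$. Then $s=0$, $u_1\le t$ and $u_0/u_1\le T/t$. Including its earlier earnings, $i$ collects at most
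$$\frac1N\log t+\frac rN\log t+\frac{r+1}N\log\frac Tt+O(1)=\frac{r+1}N\log T+O(1).$$
This is below (9) when $c_1$ is large.

Suppose instead that $t>T-n$. Then $u_1=u_0\le n-s$, so (11) is at most $\frac rN\log\frac n{1+s}+O(1)$. Since $r/N<\rho$ and $n/(1+s)\ge c_2$, this is below (8) when $c_2$ is large.

Fix such $c_1$ and $c_2$. No deviation is profitable, so the profile is a Nash equilibrium.

### C.5 Gains in Every Subgame Are Bounded

On the path there is no gain, by Section C.4. In the sharing regime the gain is $O(1)$, by Lemma 4. After a late departure, every load is $\Omega(n)$ and at most $Nn$ moves remain, so the entire subgame is worth $O(1)$. It remains to consider histories during a flood against $i$.

**The flooded developer.** The estimates (10) hold at every such history. Developer $i$ cannot change the course of the flood. As shown above, it earns $O(1)$ outside the flooded sets and $O(1)$ after the flood. Apply Lemma 5 to the remaining part of each stage, with $z$ given by (10). These values of $z$ do not depend on how $i$ plays. Cycling is therefore optimal up to $O(1)$.

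**A flooder $j$.** A deviating pure strategy agrees with the profile until some first departure, so it suffices to compare continuation payoffs there. A first departure after the flood is covered by Lemma 4. A departure during the flood earns at most $\pi(0)$ and starts the sharing regime. Fair values never increase along a play, so $j$ then collects at most $\Phi_j+O(1)$.

Suppose instead that everyone conforms. In each pass, $j$ makes $r$ of the $\lambda N$ insertions on each layer mode it shares with $i$. By (4) and $k<N$,
$$\frac r{\lambda N}=\frac{N-1}{N(k-1)}\ge\frac1k.$$
During the second stage it makes a fraction $1/N$ of the insertions on $e_0$. No other insertions fall on its modes. By Lemma 3, it earns during the rest of the flood at least $\sum_{e\in\mathcal A_j}D_e/k_e-O(1)$, where $D_e$ is the coverage added on $e$.

Let primes denote values at the end of the flood. The choice of $u_0$ gives $\nu'\ge\nu/2-1$, so
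$$D_e+\Lambda'_e=\log\frac{1+\alpha(h'_e+\nu')}{1+\alpha h_e}\ge\Lambda_e-O(1).$$
Lemma 4 then pays $j$ a further $\Phi'_j-O(1)$. Conforming thus earns at least $\Phi_j-O(1)$ in all. This completes the proof of Theorem 3. □

### C.6 Subgame-Perfect Collapse

*Proof of Proposition 2.* Give everyone a common mode $e_0$, and give each pair of developers $\lambda$ further modes, with $\lambda$ even. Assign half of each pair's modes to each member. Put
$$G=\log(1+\alpha),\qquad T=\frac{\lambda(N-1)}2,\qquad n=\lambda+1+\Big\lceil\frac{T\log2}G\Big\rceil.$$
An unused mode pays $G$, the largest possible payment, and a used mode pays less than $\log2$. Each developer is assigned $T$ modes, so $\mathrm{OPT}_T=NTG$.

As $\lambda\to\infty$, the ratio $n/T$ tends to $2/(N-1)+1/\log_2(1+\alpha)$. If this limit is at least one, any pure subgame-perfect equilibrium proves the claim. Otherwise take $\lambda$ large enough that $n<T$.

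On the path, everyone submits $e_0$ for $T-n$ rounds and then submits unused modes assigned to it. Suppose $i$ departs in the first $T-n$ rounds. Each $j\ne i$ then submits unused pair modes shared with $i$ while any remain, and afterwards its own unused assigned modes from other pairs. Developer $i$ best-responds at every such history. After a departure by a punisher, or a first departure in the last $n$ rounds, play switches to any pure subgame-perfect equilibrium of the remaining game.

A punisher $j$ alternates moves with $i$, so it obtains at least $\lambda/2$ of their pair modes before these run out. Nobody else touches its other $(N-2)\lambda/2$ assigned modes. By conforming it therefore earns the maximum $G$ in every remaining round, whatever $i$ does. The same is true of every developer in the last $n$ rounds of the path. No deviation at these histories is profitable.

A developer who departs earlier finds all its pair modes used after $\lambda$ windows. It earns $G$ on at most $\lambda$ unused pair modes and at most once on an unused $e_0$. Its continuation payoff is thus at most $(\lambda+1)G+T\log2\le nG$, and the path pays at least $nG$.

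The profile is therefore subgame perfect. Its coverage is $NnG+\log(1+\alpha N(T-n))$, so $V_T/\mathrm{OPT}_T=n/T+o(1)$ as $\lambda\to\infty$. □

## D PROOF OF THE OWN-REFERENCE RESULT

*Proof of Theorem 4.* Let $d_i$ be the dimension of the span of $\mathcal A_i$. The schedule of Lemma 1 uses every mode of $\mathcal A_i$ with positive frequency. It therefore gives $V(S_i)=d_i\log T+O(1)$, while also securing $U_i\ge(v_i-\varepsilon)\log T-O(1)$. Summing these guarantees over developers, every Nash equilibrium of the blended game satisfies
$$\theta\sum_i\mathbb EV(S_i)+(1-\theta)\,\mathbb EV_T\ge\Big(\theta\sum_id_i+(1-\theta)\sum_iv_i-o(1)\Big)\log T.\tag{12}$$

Let $S_i^\star$ be developer $i$'s submissions in an optimal play. On every path, monotonicity and submodularity give
$$\mathrm{OPT}_T\le V\Big(\sum_i(S_i+S_i^\star)\Big)\le V_T+\sum_i\big[V(S_i+S_i^\star)-V(S_i)\big].$$
The multiset $S_i+S_i^\star$ consists of $2T$ bounded vectors in a space of dimension $d_i$, so its coverage is at most $d_i\log T+O(1)$. Proposition 1 now yields
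$$\sum_iV(S_i)\le V_T+\Big(\sum_id_i-d\Big)\log T+O(1).$$
Substituting this into (12) cancels $\theta\sum_id_i\log T$ and gives the stated bound. □
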